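# Near-Optimal Tradeoffs Between Size and Sample Complexity for Low-Rank Recovery with Polyhedral Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Gaussian measurements are needed to recover a rank-one $n\times n$ matrix with a regularizer that is computable by a linear program with $N$ inequalities. Such regularizers include learned dictionaries, analysis priors, and input-convex ReLU networks of any depth. We prove that every such regularizer, if chosen independently of the measurement operator, needs at least of the order of $n^2/(\log N\,(\log\log N)^4)$ measurements to reach any fixed relative error below one. An explicit dictionary succeeds with $O(n^2/\log N)$ measurements whenever $n^4\le N\le e^n$. Polyhedral regularizers of polynomial size therefore need $n^{2-o(1)}$ measurements, whereas the nuclear norm needs $O(n)$. The same argument raises the known lower bounds for polyhedral approximations of the set of density matrices from $\exp(cn^{1/3})$ and $\exp(c\sqrt n)$ to $\exp(cn/\log^4 n)$. The main tool is a signed coupling of Gaussian variables that is nonnegative on product tests, up to an exponentially small error.

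## 1. Introduction

In low-rank recovery, one observes $m$ linear measurements $AX$ of an unknown matrix $X\in\mathbb R^{n\times n}$. One then returns the matrix that minimizes a convex regularizer among those consistent with the data. For Gaussian measurements and a matrix of rank $r$, the nuclear norm succeeds with $m=O(rn)$ [9]. Its minimization is a semidefinite program.

Many learned regularizers lead to linear programs instead. This is the case for $\ell_1$ penalties in a learned dictionary, for analysis penalties, and for input-convex ReLU networks [1, 17]. Polyhedral functions can approximate the nuclear norm to any accuracy, so any limitation must come from their size. Two lines of work bear on this issue.

**(i) Statistical performance of convex regularizers.** Chandrasekaran and Jordan [8] expressed tradeoffs between computation and data through the Gaussian complexity of convex relaxations, and gave upper bounds for particular relaxations. Soh and Chandrasekaran [20] proposed to learn semidefinite regularizers as a richer alternative to polyhedral ones. Optimality results and barriers are also known for broad classes of convex penalties [6, 23]. These do not take the size of the penalty into account, so they do not separate linear from semidefinite programming.

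**(ii) Lower bounds on linear programs.** The factorization theorem of Yannakakis [25] has led to inapproximability results for spectrahedra [4] and constraint-satisfaction problems [5, 7, 15], and to size bounds for input-convex networks [12]. The closest work to ours is that of Fawzi [10], extended to small semidefinite blocks in [21]. It concerns the set of $n\times n$ positive-semidefinite matrices of trace one. Fawzi showed that approximating this set within a constant factor takes $\exp(c\sqrt n)$ inequalities, and that enclosing it in a polytope of at most twice its Gaussian width takes $\exp(cn^{1/3})$. The upper bound for both tasks is $\exp(O(n))$.

This leaves a basic question open: how many measurements does the best polyhedral regularizer with $N$ inequalities need? We answer it for rank-one matrices, up to a factor $(\log\log N)^4$. Our contributions are as follows.

1. For $n^4\le N\le e^n$, a fixed relative error in $(0,1)$, and success probability $1/2$, the optimal number $m^\star$ of measurements satisfies
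$$
\frac{c\,n^2}{\log N\,(\log\log N)^4}\;\le\; m^\star\;\le\;\frac{C\,n^2}{\log N}.
$$
2. Both of Fawzi's bounds improve to $\exp(cn/\log^4 n)$, which is optimal up to the logarithmic factor in the exponent.

Section 2 defines the recovery problem and the size of a regularizer. Section 3 derives the lower bound (Theorem 3.3) from a signed coupling (Theorem 3.1) and gives the matching dictionary (Theorem 3.4). The coupling is constructed in Section 4. Section 5 treats the approximation of convex sets. The classical results that we use are stated in the appendices.

## 2. Problem Formulation

### 2.1. Recovery from Gaussian Measurements

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $B$ for its closed unit ball. From here on, $c$ and $C$ denote positive universal constants. Throughout, $x,y\in\mathbb R^n$ and $G\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. The support function and the Gaussian width of a compact set $K\subset\mathbb R^{n\times n}$ are
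$$
h_K(G)=\max_{Z\in K}\langle G,Z\rangle,\qquad w(K)=\mathbb E\,h_K(G).
$$

Let $A:\mathbb R^{n\times n}\to\mathbb R^m$ have independent standard Gaussian entries. Given a regularizer $f:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$, the reconstruction problem is
$$
\min_Z\ f(Z)\quad\text{s.t.}\quad AZ=AX. \tag{2.1}
$$

**Definition 2.1.** Let $\|X\|=1$. The regularizer $f$ *recovers $X$ within $\eta$* if (2.1) attains a finite minimum and every minimizer $\widehat X$ satisfies $\|\widehat X-X\|\le\eta$.

The zero matrix has error $1$, so any $\eta<1$ is a nontrivial requirement.

A *random rank-one signal* is a matrix $X=uv^{\mathsf T}$, independent of $A$, whose factors are independent and are either both uniform on the unit sphere or both uniform on $\{\pm n^{-1/2}\}^n$. Our results hold for both models. The regularizer may be tuned to the law of $X$ and to $m$, but not to the realization of $A$.

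### 2.2. Size of a Polyhedral Regularizer

**Definition 2.2.** A set has *size at most $N$* if it is an affine image of a polyhedron $\{z: s_i(z)\ge0,\ i=1,\dots,N\}$, where the $s_i$ are affine functions on a space of any finite dimension. A regularizer has size at most $N$ if its epigraph does.

This is the usual notion of extension complexity. No bound is placed on the coefficients. Affine images and affine sections do not increase size, and the size of an intersection is at most the sum of the sizes. A regularizer of finite size is convex and lower semicontinuous. The main examples are as follows.

- The synthesis norm $f(Z)=\min\{\|\alpha\|_1: Z=\sum_{j=1}^D\alpha_jE_j\}$ of a spanning dictionary with $D$ atoms has size at most $2D+1$.
- The $\ell_1$ or $\ell_\infty$ norm of $D$ linear features has size at most $2D+1$.
- An input-convex ReLU network with $D$ neurons and any depth has size at most $2D+1$. One replaces each neuron by two inequalities [1, 12].

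For $N\ge16$, we set
$$
L(N)=\log N\,(\log\log N)^4 .
$$

## 3. Sample Complexity of Polyhedral Regularizers

We first show that a polytope of small size that comes close to many rank-one matrices has a large Gaussian width. We then apply this to the sublevel sets of the regularizer.

### 3.1. Gaussian Width of Small Polytopes

Suppose that $(x,y)$ and $G$ could be coupled so that $\mathbb E[G\mid x,y]=\tau\,xy^{\mathsf T}$. Every set that contains the unit rank-one matrices would then have width at least of order $\tau n$. A true coupling forces $\tau=O(n^{-1/2})$, because the operator norm of $G$ is of order $\sqrt n$. A linear program, however, tests the coupling only against products of nonnegative functions. For such tests, a signed coupling allows $\tau$ to be independent of $n$.

**Theorem 3.1 (Signed coupling).** *For every $k\ge2$ there is a number $\tau\in[c/(\sqrt k\log^2k),1]$ with the following property. For every $n$, there is a bilinear form $\Lambda$ on square-integrable functions $a=a(x,y)$ and $b=b(G)$ such that:*

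1. $|\Lambda(a,b)-\mathbb Ea\,\mathbb Eb|\le\sqrt{\operatorname{Var}a\,\operatorname{Var}b}$;
2. $\Lambda(a,G_{ij})=\tau\,\mathbb E[a\,x_iy_j]$ *for all* $i,j$;
3. *if $0\le a\le1$ and $b\ge0$, then* $\Lambda(a,b)\ge-4e^{-k/2}\,(\mathbb Eb^4)^{1/4}$.

The proof is given in Section 4. Together with Yannakakis' factorization argument [25], it yields the following bound.

**Theorem 3.2 (Width bound).** *For every integer $N\ge16$ there is a number $\tau_N\in[c/\sqrt{L(N)},1]$ with the following property. Let $n\le N$, and let $K\subset\rho B$ be a polytope in $\mathbb R^{n\times n}$ of size at most $N$. Let $S\subset\mathbb R^{2n}$ be a Borel set of Gaussian measure $p\ge N^{-2}$, and let $\Phi:S\to K$ be a Borel map. Then*
$$
w(K)\;\ge\;\tau_N\,\mathbb E\big[x^{\mathsf T}\Phi(x,y)\,y\ \big|\ S\big]-\frac{2\rho}{\sqrt p}. \tag{3.1}
$$

*Proof.* Write $K=\pi(\{z:s_i(z)\ge0,\ i\le N\})$ with $\pi$ affine. For each $G$, the affine function $z\mapsto h_K(G)-\langle G,\pi(z)\rangle$ has minimum zero on this polyhedron. By linear-programming duality, it equals $\sum_i b_i(G)s_i(z)$ for some $b_i(G)\ge0$.

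For $(x,y)\in S$, choose a preimage $z$ of $\Phi(x,y)$ in the polyhedron and put $a_i(x,y)=s_i(z)$. Outside $S$, put $a_i=0$. We take the multipliers and preimages of least norm. These selections are semialgebraic, so $a_i$ and $b_i$ are Borel. We obtain
$$
\mathbf 1_S(x,y)\big(h_K(G)-\langle G,\Phi(x,y)\rangle\big)=\sum_{i=1}^N a_i(x,y)\,b_i(G). \tag{3.2}
$$

Each term on the right lies in $[0,2\rho\|G\|]$. If $\sup a_i$ is zero or infinite, the term vanishes identically and we discard it. Otherwise, we rescale it so that $\sup a_i=1$. Then $b_i(G)\le2\rho\|G\|$, and hence $(\mathbb Eb_i^4)^{1/4}\le4\rho n$.

Let $\tau_N$ and $\Lambda$ be given by Theorem 3.1 with $k=12\log N$. Both sides of (3.2) are finite sums of product functions, so we may apply $\Lambda$ to them. Items 2 and 3 give
$$
\Lambda(\mathbf 1_S,h_K)-\tau_N\,\mathbb E[\mathbf 1_S\,x^{\mathsf T}\Phi y]\;\ge\;-16\rho\,nN^{-5}\;\ge\;-\rho/N\;\ge\;-\rho\sqrt p .
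$$
The function $h_K$ is $\rho$-Lipschitz, so its variance is at most $\rho^2$ by (A1). Item 1 then gives $\Lambda(\mathbf 1_S,h_K)\le p\,w(K)+\rho\sqrt p$. Combining the two inequalities and dividing by $p$ proves (3.1). ∎

### 3.2. Lower Bound for All Polyhedral Regularizers

**Theorem 3.3 (Measurement lower bound).** *Let $N\ge n\ge16$, $m\ge1$, and $0\le\eta<1$. Let $f$ be a regularizer of size at most $N$, and let $X$ be a random rank-one signal. Then*
$$
\mathbb P\big(f\text{ recovers }X\text{ within }\eta\big)\;\le\;\frac{C\,m\,L(N)}{(1-\eta)^2\,n^2}. \tag{3.3}
$$

The theorem assumes neither symmetry nor homogeneity of $f$. For fixed $\eta$ and success probability $1/2$, it shows that polynomial size requires at least of the order of $n^2/(\log n\,(\log\log n)^4)$ measurements. It also shows that $m=O(n)$ requires $N\ge\exp(\Omega(n/\log^4n))$.

*Proof.* By (A3), there is a polytope $Q$ with $2B\subset Q\subset4B$ and size at most $C_0n^2$, where $C_0$ is a universal integer. Put
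$$
N'=N+1+C_0n^2,\qquad \beta=\frac{1-\eta}{2},\qquad W=\frac{\tau_{N'}\beta n}{2},\qquad p=\frac{64}{W^2}.
$$
Since $L(N')\le CL(N)$, it suffices to bound the probability of recovery by $600\,m/W^2$. We may assume that $m\le W^2/100$, as this bound is otherwise trivial. Note that $p\ge256/(\beta n)^2\ge(N')^{-2}$.

*Step 1: A typical signal has many competitors.* Define
$$
F(X)=\min\{f(Z):\|Z-X\|\le\eta\},
$$
and let $\Psi(X)$ be the minimizer of least norm. If $F(X)=+\infty$, put $\Psi(X)=X$. These maps are semialgebraic and satisfy
$$
\|\Psi(X)\|\le2,\qquad \langle\Psi(X),X\rangle\ge1-\eta=2\beta. \tag{3.4}
$$
Let $X'$ be an independent copy of $X$, and put
$$
q_1(X)=\mathbb P\big(F(X')\le F(X)\mid X\big),\qquad q_2(X)=\mathbb P\big(\langle\Psi(X'),X\rangle>\beta\mid X\big).
$$
The variable $q_1(X)$ is the distribution function of $F(X)$ evaluated at $F(X)$. Therefore $\mathbb P(q_1<2p)\le2p$.

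In both signal models, $\mathbb E\langle u,e\rangle^4\le3\|e\|^4/n^2$ for every vector $e$. Applying this to $u$, and then to $v$ and the rows of a fixed matrix $Z$, gives
$$
\mathbb E\langle Z,X\rangle^4\le\frac{3}{n^2}\,\mathbb E\|Zv\|^4\le\frac{9\|Z\|^4}{n^4}.
$$
It follows that $\mathbb Eq_2\le144/(\beta n)^4\le p^2$, so $\mathbb P(q_2>p)\le p$. Thus, for all $X$ outside a set of probability at most $3p$, the event
$$
S_X=\{X': F(X')\le F(X),\ \langle\Psi(X'),X\rangle\le\beta\}
$$
has probability at least $p$. We fix such an $X$. If $F(X)=+\infty$, recovery fails, so we assume that $F(X)$ is finite.

*Step 2: The competitors force a wide sublevel set.* The polytope
$$
K=\{Z\in Q: f(Z)\le F(X),\ \langle Z,X\rangle\le\beta\}
$$
has size at most $N'$ and lies in $4B$. It contains $\Psi(X')$ for every $X'\in S_X$.

Realize $X'=u'v'^{\mathsf T}$ by taking $u'=x/\|x\|$ or $u'=\operatorname{sign}(x)/\sqrt n$, according to the model, and similarly for $v'$ and $y$. In both cases,
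$$
\mathbb E[xy^{\mathsf T}\mid u',v']=\mu^2X'\quad\text{with}\quad\mu^2\ge n/2,
$$
since $\mu$ equals $\mathbb E\|x\|$ or $\sqrt{2n/\pi}$. We apply Theorem 3.2 to the event $S_X$ and the map $\Phi=\Psi(X')$. By (3.4),
$$
w(K)\ge\tau_{N'}\,\mu^2\cdot2\beta-\frac{8}{\sqrt p}\ge2W-W=W.
$$

*Step 3: This set contains a feasible point.* The translate $K'=K-X$ lies in $5B$, has width at least $W$, and does not depend on $A$. If $0\notin AK'$, then some unit vector $\xi$ satisfies $\max_{Z\in K'}\langle\xi,AZ\rangle<0$. Gordon's inequality (A2) therefore gives
$$
\mathbb P(0\notin AK')\le2\,\mathbb P\big(h_{K'}(G)-5\|g\|\le0\big),
$$
where $g\in\mathbb R^m$ is an independent standard Gaussian vector. The variable $h_{K'}(G)-5\|g\|$ has mean at least $W-5\sqrt m\ge W/2$ and variance at most $50$. By Chebyshev's inequality, $\mathbb P(0\notin AK')\le400/W^2$.

*Step 4: Recovery fails.* Suppose that $Z\in K$ and $AZ=AX$. Then
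$$
\|Z-X\|\ge\langle X-Z,X\rangle\ge1-\beta>\eta .
$$
If (2.1) has a minimizer $\widehat X$ within $\eta$ of $X$, then $f(\widehat X)\ge F(X)\ge f(Z)$, so $Z$ is a minimizer as well. Hence $f$ does not recover $X$ within $\eta$. The probability of recovery is thus at most $3p+400/W^2\le600\,m/W^2$. ∎

### 3.3. A Dictionary That Nearly Attains the Bound

For the upper bound, we apply the standard Gaussian-width analysis of atomic norms [9] to a dictionary of rank-one blocks.

**Theorem 3.4 (Measurement upper bound).** *Let $n\ge16$ and $n^4\le N\le e^n$. There is a synthesis norm $f$ of size at most $N$ with the following property. If $r\ge1$, $\eta>0$, and*
$$
m\ge\frac{C\,r\,n^2}{\eta^2\log N},
$$
*then, with probability at least $1-2e^{-m/64}$, the norm $f$ recovers within $\eta$ every matrix of unit Frobenius norm and rank at most $r$.*

*Proof.* Let $\ell$ be the largest integer with $3\cdot25^\ell\le\sqrt N$. Then $1\le\ell\le n$ and $\ell\ge c\log N$. Partition the $n$ coordinates into $q=\lceil n/\ell\rceil\le2n/\ell$ blocks of length at most $\ell$. Choose a $1/2$-net with at most $5^\ell$ points on the unit sphere of each block, and let $V$ be the union of these nets.

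Let $f$ be the synthesis norm with atoms $ee'^{\mathsf T}$ for $e,e'\in V$. There are $D\le n^225^\ell\le N/3$ atoms, so $f$ has size at most $N$.

The convex hull of each net contains the ball of radius $1/2$ of its block. Every unit vector of $\mathbb R^n$ is therefore a combination of elements of $V$ whose coefficients have $\ell_1$ norm at most $2\sqrt q$. By the singular-value decomposition, $f(X)\le4q\sqrt r$ whenever $\|X\|=1$ and $\operatorname{rank}X\le r$.

A minimizer $\widehat X$ of (2.1) exists, and every minimizer satisfies $f(\widehat X-X)\le2f(X)$. If $\|\widehat X-X\|>\eta$, the kernel of $A$ thus meets the symmetric compact set
$$
U=\{Z:\|Z\|=1,\ f(Z)\le8q\sqrt r/\eta\},
$$
which we may assume to be nonempty. The dual of a synthesis norm is the largest absolute inner product with an atom ([9]; [24, Theorem 3.3]). Consequently,
$$
w(U)\le\frac{8q\sqrt r}{\eta}\sqrt{2\log(2D)}\le\frac{\sqrt m}{4},
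$$
provided that $C$ is large enough. Since $\mathbb E\|g\|\ge\frac34\sqrt m$ for a standard Gaussian $g\in\mathbb R^m$, (A2) and (A1) give
$$
\mathbb P\Big(\min_{Z\in U}\|AZ\|<\tfrac{\sqrt m}4\Big)\le2\,\mathbb P\Big(\|g\|-h_U(G)\le\tfrac{\sqrt m}4\Big)\le2e^{-m/64}.\qquad∎
$$

## 4. Supporting Theory of Signed Couplings

Signed densities are a standard tool in lower bounds for linear programs [5, 7, 15]. The simplest candidate for Theorem 3.1 is $1+\tau\,x^{\mathsf T}Gy$. The moment bounds of Lemma 4.1 below justify it only for $\tau$ of order $k^{-3/2}$, which corresponds to the exponent $1/3$ in [10, 14].

We instead split the Gaussian variables into independent increments, a device also used in [19], and attach one linear factor to each of many increments. When an increment is integrated out, Krivine's identity turns the result back into an average of positive product functions. The main task is to show that these functions stay regular enough for the step to be repeated.

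### 4.1. Notation and Moment Bounds

Let $\gamma_s$ be the centered Gaussian measure with covariance $sI$, in any dimension, and let
$$
P_sa(z)=\int a(z+h)\,\gamma_s(dh).
$$
For $\theta>0$ and a positive function $v$ that is bounded above and away from zero, the Rényi divergence of order $1+\theta$ of the normalized measure $v\gamma_s$ from $\gamma_s$ is
$$
\mathcal D_\theta(v;s)=\frac{1+\theta}{\theta}\,\log\frac{\|v\|_{L^{1+\theta}(\gamma_s)}}{\|v\|_{L^1(\gamma_s)}} .
$$
It is nondecreasing in $\theta$. It lies between the relative entropy of that measure and $\log(\sup v/\inf v)$.

**Lemma 4.1.** *Let $\nu$ be a probability measure whose relative entropy with respect to $\gamma_1$ is at most $\Delta$.*

1. *If $\nu$ is a law of $G$, then $\|\mathbb E_\nu G\|\le\sqrt{2\Delta}$.*
2. *If $\nu$ is a law of $(x,y)$, then $\|\mathbb E_\nu\, xy^{\mathsf T}\|\le\sqrt2\,(\Delta+\tfrac12\log2)$.*

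*Proof.* We use the entropy inequality $\mathbb E_\nu\phi\le\Delta+\log\mathbb E_{\gamma_1}e^{\phi}$ [3]. Let $M$ be a matrix with $\|M\|=1$ and singular values $\sigma_i$. For Item 1, take $\phi=t\langle M,G\rangle$ and optimize over $t>0$. For Item 2, take $\phi=x^{\mathsf T}My/\sqrt2$, for which
$$
\log\mathbb E_{\gamma_1}e^\phi=-\tfrac12\sum_i\log(1-\sigma_i^2/2)\le\tfrac12\log2 .
$$
In both cases, take the supremum over $M$. ∎

### 4.2. Heat Flow with Bounded Multipliers

Fix an integer $J\ge1$ and put $R=2^J$.

**Definition 4.2.** Let $\mathcal C_0$ be the class of positive Borel functions $a$ with $\sup a\le e^{RJ^2}\inf a$. Let $\mathcal C_{t+1}$ be the class of functions $\kappa\cdot P_1a$, where $a\in\mathcal C_t$ and $\kappa$ is any Borel function with values in $[\frac12,\frac32]$.

Every $a\in\mathcal C_t$ satisfies $\sup a\le3^te^{RJ^2}\inf a$. For $t<2R$, this alone bounds the entropy of a tilted Gaussian increment by $O(RJ^2)$. The next lemma removes the factor $R$, although the multipliers may be arbitrarily rough. It can be viewed as an entropic, dimension-free analogue of the logarithmic bound on the velocity of Lagrangian minimizers due to Khanin, Khmelev, and Sobolevskii [13].

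**Lemma 4.3 (Entropy of one increment).** *Let $R\le t<2R$ and $a\in\mathcal C_t$. For every $z$, the probability measure*
$$
\nu_z(dh)=\frac{a(z+h)}{P_1a(z)}\,\gamma_1(dh)
$$
*has relative entropy at most $12J^2$ with respect to $\gamma_1$.*

*Proof.* Let $a_0,\dots,a_t=a$ be a sequence generated as in Definition 4.2, and put $\theta=1/J$. For $s\in\{1,2,4,\dots,R\}$, define
$$
v_s(h)=a_{t-s+1}(z+h),\qquad d_s=\mathcal D_\theta(v_s;s).
$$
The entropy of $\nu_z$ is at most $d_1$. Since $t-R+1\le R$, we also have
$$
d_R\le R\,(J^2+\log3). \tag{4.1}
$$

For $s<R$, the function $v_s$ is obtained from $v_{2s}$ by $s$ steps of the recursion. Hence
$$
(1/2)^s\,P_sv_{2s}\le v_s\le(3/2)^s\,P_sv_{2s}.
$$
Moreover, $\|P_sv_{2s}\|_{L^1(\gamma_s)}=\|v_{2s}\|_{L^1(\gamma_{2s})}$. Hypercontractivity (A4) therefore gives
$$
\frac{\|v_s\|_{L^{1+2\theta}(\gamma_s)}}{\|v_s\|_{L^1(\gamma_s)}}
\le3^s\,\frac{\|v_{2s}\|_{L^{1+\theta}(\gamma_{2s})}}{\|v_{2s}\|_{L^1(\gamma_{2s})}}
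=3^s\exp\Big(\frac{\theta\,d_{2s}}{1+\theta}\Big).
$$
By the monotonicity of the Rényi divergence,
$$
d_s\le\mathcal D_{2\theta}(v_s;s)\le\frac{1+2\theta}{2\theta}\Big(s\log3+\frac{\theta\,d_{2s}}{1+\theta}\Big).
$$
We divide by $s$ and use $\theta\le1$ to obtain
$$
\frac{d_s}{s}\le(1+\theta)\,\frac{d_{2s}}{2s}+\frac2\theta. \tag{4.2}
$$
Finally, we iterate (4.2) over the $J$ scales. Since $(1+\theta)^J\le e$, the bound (4.1) yields
$$
d_1\le e\Big(\frac{d_R}{R}+2J^2\Big)\le e\,(3J^2+\log3)\le12J^2.\qquad∎
$$

### 4.3. Preservation of Positivity

Put $\lambda=1/(720J^3)$. For a bounded Borel function $\Theta$ on $\mathbb R^{2n}\times\mathbb R^{n\times n}$, define
$$
(T\Theta)(z,H)=\mathbb E\Big[\Theta\big(z+(x,y),\,H+G\big)\,\big(1+\lambda\,x^{\mathsf T}Gy\big)\Big].
$$
We write $(a\otimes b)(z,H)=a(z)b(H)$.

**Lemma 4.4.** *Let $R\le t\le2R$, and let $a$ and $b$ belong to the class $\mathcal C_t$ on $\mathbb R^{2n}$ and $\mathbb R^{n\times n}$, respectively. Then $T^{2R-t}(a\otimes b)\ge0$ everywhere.*

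*Proof.* We use downward induction on $t$. The case $t=2R$ is immediate. For $t<2R$, define
$$
M(z)=\frac{\mathbb E[a(z+(x,y))\,xy^{\mathsf T}]}{P_1a(z)},\qquad
\Gamma(H)=\frac{\mathbb E[b(H+G)\,G]}{P_1b(H)} .
$$
Since $(x,y)$ and $G$ are independent,
$$
T(a\otimes b)(z,H)=P_1a(z)\,P_1b(H)\,\big(1+\lambda\langle M(z),\Gamma(H)\rangle\big). \tag{4.3}
$$
Lemmas 4.1 and 4.3 give $\|M(z)\|\le18J^2$ and $\|\Gamma(H)\|\le5J$ for all $z$ and $H$. With the functions $\varphi_\omega$ and $\psi_\omega$ of Lemma B.1, put
$$
a_\omega=\Big(1+\tfrac12\varphi_\omega\big(\tfrac{M}{18J^2}\big)\Big)P_1a,\qquad
b_\omega=\Big(1+\tfrac12\psi_\omega\big(\tfrac{\Gamma}{5J}\big)\Big)P_1b .
$$
Both functions belong to $\mathcal C_{t+1}$ for every $\omega$. By Lemma B.1, the product of the two multipliers has mean
$$
1+\frac18\Big\langle\frac{M(z)}{18J^2},\frac{\Gamma(H)}{5J}\Big\rangle=1+\lambda\langle M(z),\Gamma(H)\rangle .
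$$
Thus (4.3) reads $T(a\otimes b)=\mathbb E_\omega[a_\omega\otimes b_\omega]$. These functions are uniformly bounded, and $T$ is a convolution with a finite signed measure. Fubini's theorem and the induction hypothesis give
$$
T^{2R-t}(a\otimes b)=\mathbb E_\omega\big[T^{2R-t-1}(a_\omega\otimes b_\omega)\big]\ge0.\qquad∎
$$

### 4.4. Proof of Theorem 3.1

Let $J$ be the least positive integer with $2^JJ^2\ge k+1$, and let $R$ and $\lambda$ be as above. Since $k\ge2$, we have $J\ge2$. Minimality then gives $RJ^2\le8(k+1)$ and $J\le C\log k$.

Let $(x_t,y_t,G_t)$, $t=1,\dots,2R$, be independent standard Gaussian triples, and realize
$$
(x,y,G)=\frac1{\sqrt{2R}}\sum_{t=1}^{2R}(x_t,y_t,G_t).
$$
We define
$$
\Lambda(a,b)=\mathbb E\Big[a(x,y)\,b(G)\prod_{t=1}^R\big(1+\lambda\,x_t^{\mathsf T}G_ty_t\big)\Big]. \tag{4.4}
$$

*Item 1.* The product in (4.4) expands as $1+\sum_\alpha\lambda^{|\alpha|}\chi_\alpha\zeta_\alpha$. Here, $\alpha$ selects a nonempty set of $|\alpha|$ times and a pair $(i_t,j_t)$ at each selected time, and
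$$
\chi_\alpha=\prod_t(x_t)_{i_t}(y_t)_{j_t},\qquad\zeta_\alpha=\prod_t(G_t)_{i_tj_t},
$$
with products over the selected times. Each of the families $(\chi_\alpha)$ and $(\zeta_\alpha)$ is centered and orthonormal. By independence,
$$
\Lambda(a,b)=\mathbb Ea\,\mathbb Eb+\sum_\alpha\lambda^{|\alpha|}\,\mathbb E[a\chi_\alpha]\,\mathbb E[b\zeta_\alpha]. \tag{4.5}
$$
Since $\lambda\le1$, the Cauchy–Schwarz and Bessel inequalities prove Item 1. They also give
$$
|\Lambda(a,b)|\le(\mathbb Ea^2)^{1/2}(\mathbb Eb^2)^{1/2}. \tag{4.6}
$$

*Item 2.* For $b=G_{ij}$, the only nonzero terms in (4.5) are the $R$ terms with $\zeta_\alpha=(G_t)_{ij}$. For each of them, $\mathbb E[b\zeta_\alpha]=(2R)^{-1/2}$ and $\mathbb E[\chi_\alpha\mid x,y]=x_iy_j/(2R)$. Item 2 therefore holds with
$$
\tau=\frac{\lambda}{2\sqrt{2R}}=\frac{1}{1440\,J^2\sqrt{2RJ^2}}\ge\frac{c}{\sqrt k\,\log^2k}.
$$

*Item 3.* Suppose first that both $a$ and $b$ take values in $[0,1]$. Put $\delta=e^{-k}$ and
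$$
a_0(z)=a\big(z/\sqrt{2R}\big)+\delta,\qquad b_0(H)=b\big(H/\sqrt{2R}\big)+\delta .
$$
These functions belong to $\mathcal C_0$, because $(1+\delta)/\delta\le e^{k+1}\le e^{RJ^2}$. Taking all multipliers equal to one shows that $P_Ra_0$ and $P_Rb_0$ belong to $\mathcal C_R$. We integrate out the last $R$ increments in (4.4) and apply Lemma 4.4:
$$
\Lambda(a+\delta,b+\delta)=T^R(P_Ra_0\otimes P_Rb_0)(0,0)\ge0 .
$$
By Item 1, $\Lambda(a,1)=\mathbb Ea$ and $\Lambda(1,b)=\mathbb Eb$. It follows that $\Lambda(a,b)\ge-3e^{-k}$.

Now let $b\ge0$ with $0<\mathbb Eb^4<\infty$, the other cases being trivial. For $s>0$, write $b=\min(b,s)+(b-s)_+$ and note that $(b-s)_+\le b^2/s$. The bounded case and (4.6) give
$$
\Lambda(a,b)\ge-3e^{-k}s-(\mathbb Eb^4)^{1/2}/s .
$$
The choice $s=e^{k/2}(\mathbb Eb^4)^{1/4}$ completes the proof. ∎

## 5. Consequences for Polyhedral Approximation

### 5.1. Sign Matrices and Density Matrices

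The width bound already applies to polytopes that contain only the rank-one sign matrices. In particular, it applies to every polytope that contains the nuclear-norm ball.

**Corollary 5.1.** *Let $N\ge\max(n,16)$, and let $K$ be a polytope of size at most $N$ that contains $uv^{\mathsf T}$ for all $u,v\in\{\pm n^{-1/2}\}^n$. Then $w(K)\ge c\,n/\sqrt{L(N)}$.*

*Proof.* Let $\rho=\max_{Z\in K}\|Z\|$. Since $0\in K$, we have $w(K)\ge\rho/\sqrt{2\pi}$. Apply Theorem 3.2 with $S=\mathbb R^{2n}$ and $\Phi=\operatorname{sign}(x)\operatorname{sign}(y)^{\mathsf T}/n$. This gives
$$
w(K)\ge\tfrac2\pi\tau_Nn-2\sqrt{2\pi}\,w(K),
$$
and the claim follows by rearranging. ∎

Let $\mathcal S_n$ denote the set of real positive-semidefinite $n\times n$ matrices of trace one.

**Corollary 5.2.** *Let $n\ge16$ and $\alpha\ge1$. Every polytope $K\supset\mathcal S_n$ with $w(K)\le\alpha\,w(\mathcal S_n)$ has size*
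$$
N\ge\exp\Big(\frac{c\,n}{\alpha^2\log^4n}\Big).
$$
*The same bound holds if $\mathcal S_n-Z_0\subset K\subset\alpha(\mathcal S_n-Z_0)$ for some matrix $Z_0$.*

*Proof.* The size of a polytope is at least its dimension, so $N\ge n$. Let $K_0$ be twice the projection of $K$ onto the upper-right block of side $\lfloor n/2\rfloor$. It has size at most $N$ and contains every unit rank-one matrix of that format. Projections do not increase the Gaussian width, and $w(\mathcal S_n)\le\mathbb E\|G\|_{\rm op}\le2\sqrt n$. Hence $w(K_0)\le4\alpha\sqrt n$, and Corollary 5.1 gives $L(N)\ge cn/\alpha^2$.

If $\log N\ge n$, the first claim is immediate. Otherwise, it follows from $\log\log N\le\log n$. For the second claim, apply the first to $K+Z_0$. ∎

### 5.2. Discussion

Theorems 3.3 and 3.4 show that a polyhedral regularizer with $N$ inequalities saves a factor of about $\log N$ over measuring the whole matrix. Since Definition 2.2 allows arbitrary coefficients, neither training on more signals nor arranging the neurons of an input-convex ReLU network in more layers can improve on this.

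The results have three limitations. First, the two bounds differ by $(\log\log N)^4$. This factor comes from the dyadic recursion in Lemma 4.3, and we do not know whether it can be removed. Second, the lower bound applies to any regularizer that recovers all matrices of rank at most $r$, but it does not reproduce the factor $r$ of the upper bound. Third, it does not cover regularizers that are trained for one fixed realization of the measurement operator.

## Appendix A: Classical Tools

**(A1) Gaussian concentration [3].** If $\phi$ is a $\rho$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\phi\le\rho^2$ and $\mathbb P(\phi\le\mathbb E\phi-t)\le e^{-t^2/(2\rho^2)}$ for $t\ge0$.

**(A2) Gordon's min–max inequality ([11], in the form given in [22]).** Let $U\subset\mathbb R^{d_1}$ and $V\subset\mathbb R^{d_2}$ be nonempty compact sets. Let $H\in\mathbb R^{d_2\times d_1}$, $g_1\in\mathbb R^{d_1}$, and $g_2\in\mathbb R^{d_2}$ have independent standard Gaussian entries. For every real $t$,
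$$
\mathbb P\Big(\min_{u\in U}\max_{v\in V}v^{\mathsf T}Hu<t\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{v\in V}\big(\|u\|\langle g_2,v\rangle+\|v\|\langle g_1,u\rangle\big)\le t\Big).
$$

**(A3) Polyhedral approximation of the Euclidean ball [2].** In $\mathbb R^d$, there is a polytope $Q$ of size at most $Cd$ with $B\subset Q\subset2B$.

**(A4) Hypercontractivity [18].** For all $s,\theta>0$ and in every dimension,
$$
\|P_sv\|_{L^{1+2\theta}(\gamma_s)}\le\|v\|_{L^{1+\theta}(\gamma_{2s})}.
$$
This is Nelson's inequality for the Gaussian pair $(h,h+h')$, where $h$ and $h'$ are independent with law $\gamma_s$. The squared correlation of this pair is $1/2$.

## Appendix B: Krivine's Identity

The following lemma is the construction behind Krivine's proof of Grothendieck's inequality [16].

**Lemma B.1.** *Let $B$ be the unit ball of a Euclidean space. There are a random element $\omega$ and functions $\varphi_\omega,\psi_\omega:B\to[-1,1]$, jointly Borel in $\omega$ and their argument, such that for all $u,v\in B$,*
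$$
\mathbb E\varphi_\omega(u)=\mathbb E\psi_\omega(v)=0,\qquad\mathbb E[\varphi_\omega(u)\psi_\omega(v)]=\tfrac12\langle u,v\rangle .
$$

*Proof.* Put $\sigma=\log(1+\sqrt2)$, so that $\sinh\sigma=1$ and $\pi/4<\sigma<\pi/2$. Let $c_j=(\sigma^{2j+1}/(2j+1)!)^{1/2}$. For unit vectors $u$ and $v$, define
$$
\mathsf U(u)=\bigoplus_{j\ge0}(-1)^jc_j\,u^{\otimes(2j+1)},\qquad\mathsf V(v)=\bigoplus_{j\ge0}c_j\,v^{\otimes(2j+1)}.
$$
These are unit vectors in $\ell_2$ with inner product $\sin(\sigma\langle u,v\rangle)$.

Let $\omega$ be a sequence of independent standard Gaussian variables. We define its inner product with an element of $\ell_2$ as the upper limit of the partial sums, which is jointly Borel. The arcsine formula for the signs of correlated Gaussian variables gives
$$
\mathbb E\big[\operatorname{sign}\langle\omega,\mathsf U(u)\rangle\,\operatorname{sign}\langle\omega,\mathsf V(v)\rangle\big]=\frac{2\sigma}{\pi}\langle u,v\rangle .
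$$
It suffices to take
$$
\varphi_\omega(u)=\frac{\pi\|u\|}{4\sigma}\operatorname{sign}\big\langle\omega,\mathsf U(u/\|u\|)\big\rangle,\qquad
\psi_\omega(v)=\|v\|\operatorname{sign}\big\langle\omega,\mathsf V(v/\|v\|)\big\rangle,
$$
with the value zero at the origin. ∎
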